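# A keyless moving target defense with asymptotically optimal memory against over-read attackers faster than the server

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks whether a server can keep a secret in a heap that an attacker reads much faster than the server can rewrite it. In each defense cycle, a computationally unbounded attacker adaptively reads any $r$ bits of the heap. The server then executes one private atomic step that accesses at most $w$ bits. It keeps no key, pointer or other hidden state between steps. We prove that secrecy is possible at every speed ratio $\rho=r/w\ge1$ once $w$ exceeds an absolute constant. A heap of $O(r+\rho(m+\kappa))$ bits stores an $m$-bit secret with distinguishing advantage at most $T2^{-\kappa}$ after $T$ cycles. Two generic attacks show that this size is optimal up to a constant factor whenever $r\ge8w$ and $\log_2m\le\kappa\le r$. The server can also compute on its secrets. For fixed $\gamma\in(0,1]$ and $\kappa\ge\log_2m$, steps of width $\mathrm{poly}(\kappa)$ run any straight-line program with $m$ one-bit registers and at least $m$ instructions. Only the outputs are revealed, up to the same error, and the time and memory overhead is $r\,m^{\gamma}\mathrm{poly}(\kappa)$.**

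***Index Terms*—Buffer Over-read Attacks, Moving Target Defense, Leakage Resilience**

## I. Introduction

OVER-READ vulnerabilities let a remote client inspect the memory of a running server. One Heartbleed request returns up to 64KB, and the request can be repeated indefinitely [1]. Until the flaw is found, the defender does not know which addresses are exposed.

Two families of defenses work without that knowledge. The first obstructs reads or relocates their targets. DieHard [2] scatters objects over an enlarged heap, and Shuffler [3] moves code before a disclosed address can be used. Hu, Chen, Zhu and Liu [4] reshuffle all buffers in every defense cycle and learn where to put guard pages. They asked for a damage bound that holds whichever attack script is launched. They proved one for contiguous reads with independent, identically distributed lengths. Their damage is measured in segmentation faults and guard costs, so it does not limit what the attacker learns.

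The second family encodes the data. Encryption needs a protected place for the key, such as a processor register [5]. Proactive secret sharing [6] and private circuits [7] instead split a secret into shares that are continually refreshed. Their quality is measured by the *leakage rate*, the number of values exposed per value processed. Ajtai [8] tolerates leakage from a small constant fraction of a machine's instructions. Andrychowicz, Dziembowski and Faust [9] obtain an inverse-logarithmic rate for general circuits and a constant rate for affine ones. More general leakage functions are allowed in [10]–[12], with a bounded amount of leakage between complete refreshes.

In all of [6]–[12], the device processes more than the attacker obtains. For a server with a fixed access pattern this is unavoidable. Suppose it accesses $w$ cells per cycle and the attacker reads $r>w$. The attacker re-reads the $w$ cells just accessed and spends its other reads on a scan. It soon holds an exact copy of the heap.

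This raises our question: *can a server with no protected storage keep secrets from an attacker who reads arbitrarily many times faster than it works?* Moving data to a random address does not suffice, because the attacker can read the pointer to the new address and follow it faster than the server can.

We show that the answer is yes. A bit is stored as the parity of a region, and the server flips a random even number of randomly placed cells. The process behaves almost as if the bit jumped to a fresh random cell whose address is recorded nowhere. An expander code absorbs the rare occasions on which the attacker finds such a cell.

**Contribution.** We prove three results in the model of Section II.

1. Steps of constant width protect stored secrets at every speed ratio (Theorem 1).
2. For $r\ge8w$ and $\log_2m\le\kappa\le r$, no scheme uses asymptotically less memory (Theorem 2).
3. Steps of width polynomial in $\kappa\ge\log_2m$ support general straight-line computation at every read rate (Theorem 3).

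We know of no earlier scheme without hidden state that tolerates an unbounded leakage rate. The closest cryptographic antecedents are the randomly positioned wires of [7] and the re-randomizing database of Valiant and Valiant [12]. The latter uses a secret index set and complete refreshes. In physics, Barratt et al. [13] study when a conserved charge can be inferred from random, nonadaptive local measurements. Borrowed techniques are credited where they are used.

Section II defines the problem. Section III treats storage and Section IV treats computation. Section V discusses scope, and Section VI concludes. The proofs are in the appendices.

## II. Background and Problem Statement

### A. Over-read Attacks

A Heartbleed request reads an interval that starts at a vulnerable buffer. Other flaws let the client choose an offset or a stride, and later requests can depend on earlier replies. We cover all of these by limiting only the number of bits read. Table I lists the main symbols.

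| Notation | Meaning |
|---|---|
| $n$, $m$ | heap size, secret size (bits) |
| $r$, $w$ | attacker reads and server accesses per cycle |
| $\rho=r/w$ | speed ratio |
| $D(T)$, $\kappa$ | damage after $T$ cycles, security parameter |
| $L$, $K$, $M$ | region size, hop parameter, number of code symbols |

TABLE I. MAIN SYMBOLS.

### B. Problem Statement

*1) Attack Model:* The heap has $n$ one-bit cells. Its content at the start of cycle $t$ is $X_t$. The attacker reads up to $r$ cells of $X_t$, choosing each address from everything it has seen. It knows the scheme and has unlimited computation and memory, but it cannot write. Its *view* consists of its coins and the values read.

*2) Server:* The server then executes one atomic *step*, which produces $X_{t+1}$. A step is a randomized procedure that may depend on the public index $t$. It accesses, that is, reads or writes, at most $w$ cells, possibly adaptively. Its coins and scratch variables are hidden from the attacker and are erased when the step ends. Only the heap persists.

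*3) Defense Scheme:* A storage scheme consists of a private randomized encoding of $s\in\{0,1\}^m$ as $X_1$, the steps, and decoders with $\mathrm{Dec}_t(X_t)=s$ with probability one for every $t$.

*4) Damage:* Let $\mathrm{View}_T(s)$ be the view during the first $T$ cycles. Define
$$D(T)\triangleq\sup_{\text{attackers}}\ \max_{s,s'}\ d_{TV}\big(\mathrm{View}_T(s),\mathrm{View}_T(s')\big),$$
where $d_{TV}$ is total variation distance. The scheme is *$\kappa$-secure* if $D(T)\le T2^{-\kappa}$ for all $T$.

*5) Problem Formulation:* Given positive integers $r,w,m,\kappa$, we seek the least heap size $n^*$ of a $\kappa$-secure scheme.

## III. Defense Design

### A. Parity Hopping Algorithm

A *region* is a block of $L$ cells, and its *value* is its parity. The operation $\mathrm{Hop}(i,b)$ draws $R$ uniformly from $\{1,\dots,K\}$. It then flips $2R+b$ cells of region $i$, chosen independently and uniformly. This adds the bit $b$ to the value.

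The regions are tied together by an expander. We use the following standard property of random graphs [14], [15, Ch. 8]. There are constants $\Delta$ and $\delta>0$ such that, for every large even $M$, some $(\Delta,2\Delta)$-biregular bipartite multigraph on $M$ left and $M/2$ right vertices satisfies:

> Every set $S$ of at most $\delta M$ left vertices has at least $3\Delta|S|/4$ neighbors.

The left vertices index the regions. The neighbor set of a right vertex is called a *check*. Let $V\subseteq\mathbb F_2^M$ be the span of the indicator vectors of the checks. Since $\dim V\le M/2$, distinct secrets can be assigned distinct cosets of $V$ whenever $M\ge2m$.

Set
$$\epsilon=\delta/4,\qquad K=\lceil16\Delta/\epsilon\rceil,\qquad w_0=2\Delta(2K+1),$$
$$g=\lfloor w/w_0\rfloor,\qquad L=\lceil128w_0\rho/\epsilon\rceil .$$
Let $M$ be the least admissible size with $M\ge\max\{2m,\ w,\ 4(\kappa+2)/\epsilon\}$.

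**Algorithm 1: Parity Hopping**
```
1  Initialization: draw z uniformly from the coset assigned to s;
2      clear the heap;
3      write each z_i into one uniformly random cell of region i;
4  Step: for each of the next g checks J, in cyclic order, do
5      draw a uniform bit β;
6      for i in J do Hop(i, β);
```

Each check adds an element of $V$ to the vector $z$ of region values, so the coset never changes. A step accesses at most $gw_0\le w$ cells. None of its choices depends on the heap.

### B. Mathematical Analysis

**Theorem 1.** *For all $r\ge w\ge w_0$ and all $m,\kappa\ge1$, Algorithm 1 is $\kappa$-secure and uses*
$$n=O\big(r+\rho(m+\kappa)\big)$$
*cells. Both $w_0$ and the implied constant are absolute.*

The next theorem applies to every scheme, including schemes whose steps inspect the heap and follow pointers.

**Theorem 2.** *Let $r\ge8w$ and $\log_2m\le\kappa\le r$. Every $\kappa$-secure storage scheme satisfies*
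$$n\ge\max\{\,r,\ \rho m/32,\ \rho\kappa/512\,\}.$$

The proofs are in Appendices A and B. When the hypotheses of both theorems hold,
$$n^*=\Theta\Big(r+\frac rw\,(m+\kappa)\Big).\tag{1}$$
The attacker needs $n/r$ cycles to scan the heap, and the server makes $wn/r$ accesses in that time. By (1), this one quantity governs both the number of bits that can be hidden and the security exponent.

## IV. Computing on Protected Data

Any procedure that recovers a secret with at most $r$ accesses can also be run by the attacker. Thus, when $r\ge w$, the server must compute on values that none of its steps can read.

A *program* is a fixed list of $N$ instructions on $m$ one-bit registers, initially zero. An instruction does one of the following:

- It applies a function $\{0,1\}^2\to\{0,1\}^2$ to two registers.
- It adds a private input bit to a register. The bit is handed to the server in one scheduled step.
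- It publishes a register.

**Theorem 3.** *For each $\gamma\in(0,1]$ there is a polynomial $p$ with the following property. Let $r\ge1$, $N\ge m\ge2$ and $\kappa\ge\log_2m$. Every program can be run correctly, starting from an all-zero heap, with*
$$w\le p(\kappa),\qquad n\le r\,m^{1+\gamma}p(\kappa),\qquad T\le N\,r\,m^{\gamma}p(\kappa)\ \text{cycles}.$$
*The view of any attacker making $r$ reads per cycle can be simulated from the published bits within total variation distance $T2^{-\kappa}$.*

We describe the construction here and analyze it in Appendix C.

### A. Store Structure

We may assume $\kappa\ge8$. Let $q$ be the least power of two with $q\ge(8\kappa^2)^{1+1/\gamma}$, and let $F=\mathbb F_q$. Put $h=\lfloor q/(4\kappa^2)\rfloor$. Let $d^*$ be the least integer with $h^{d^*-4}\ge m$. Then
$$q\ge64\kappa^4,\qquad h\ge8,\qquad q/h\le h^\gamma,\qquad 5\le d^*\le\kappa.\tag{2}$$

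A *store* of dimension $d$ holds $M=q^d$ symbols $z_x\in F$, indexed by $x\in F^d$. Each symbol occupies $\log_2q$ regions, now with $K=q^6$ and $L=rq^4$. To add a field element to a symbol, even zero, we apply one hop to each of its regions.

Let $C$ be the code of polynomials on $F^d$ of degree less than $h$ in each variable, and let $V=C^\perp$. For $d\le d^*$, the relative distance of $C$ is at least $(1-h/q)^d\ge3/4$.

Fix $H\subseteq F$ with $|H|=h$. The points $j\in H^d$ are the *slots*. Let $\ell_j\in C$ be the Lagrange basis on $H^d$. The *content* of slot $j$ is $\sum_xz_x\ell_j(x)$. Knowing all contents is equivalent to knowing $z+V$.

### B. Private Addition

The operation $\mathrm{Add}(j,b)$ uses random curves, following the instance-hiding idea of [16]. It draws a uniform polynomial curve $\Gamma:F\to F^d$ of degree at most $\kappa$ with $\Gamma(0)=j$. It then draws $(c_\lambda)_{\lambda\in F}$ uniformly subject to
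$$\sum_\lambda c_\lambda\phi(\lambda)=b\,\phi(0)\quad\text{for all polynomials $\phi$ of degree less than }q/4.\tag{3}$$
To each symbol $z_x$ on the curve it adds $\sum_{\lambda:\Gamma(\lambda)=x}c_\lambda$.

For $f\in C$, the degree of $f\circ\Gamma$ is at most $\kappa d(h-1)<q/4$. Hence slot $j$ gains $b$ and the other slots are unchanged. We also allow $\mathrm{Add}(x,0)$ for any $x\in F^d$, which changes no content.

### C. Life Cycle of a Store

1. *Warm-up.* The store starts with all cells zero. The server visits every axis-parallel line, one per cycle. On it, the server adds a uniform vector orthogonal to all polynomials of degree less than $h$.
2. *Active phase.* Each cycle performs $\mathrm{Add}(x,0)$, with $x$ running cyclically through $F^d$. It also performs any additions that the program requires.
3. *Opening.* Additions stop. The server reads the store and computes all slot contents in an unprotected work area of the heap. It then clears the store and warms it up again.

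### D. Transfers

Registers reside in publicly known slots. A *transfer* empties a store $A$ into other active stores by means of one-time truth tables [17]. Let $x\in\{0,1\}^i$, $i\le2$, be the value of a register or of a pair of registers in $A$. Let $f$ be the function to apply, which is the identity for a plain move.

1. For each such $x$, one step draws a uniform mask $\mu\in\{0,1\}^i$ and adds it to the slots of $x$. For every $e\in\{0,1\}^i$, the same step adds $f(e\oplus\mu)$ to a block of $i$ unused slots in the destination. This takes at most ten additions.
2. Every garbage slot of $A$ receives a fresh uniform bit.
3. Store $A$ is opened, which reveals $e=x\oplus\mu$. Block $e$ of the destination holds $f(x)$. The other blocks become garbage.

To publish a register, we use $\mu=0$ for it. The transfer ends when $A$ has been warmed up again.

### E. Scheduling

We use a hierarchy in the style of Pippenger and Fischer [18]. Each level $d\in\{4,\dots,d^*\}$ has two stores of dimension $d$. After an initial warm-up, all registers reside in one top-level store, and level $d^*$ executes the whole program.

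Level $4$ executes one instruction, by an addition for an input and otherwise by a transfer to its twin store. Level $d>4$ cuts its instructions into blocks of $h^{d-5}$ and does the following for each block.

1. It transfers the registers used by the block to level $d-1$ and the others to its twin store.
2. It lets level $d-1$ execute the block.
3. It transfers the registers at level $d-1$ to the twin store.

All phases are padded so that the timetable is independent of the data.

## V. Discussion

**Comparison with guard pages.** The scheme of [4] keeps data in its ordinary form and has a small measured overhead. Ours changes the representation of the data. In return it bounds what is disclosed, against adaptive reads at arbitrary addresses, without detecting any attack.

**Assumptions.** The server needs fresh private coins, and its addresses must not be visible through a side channel. Steps are atomic, although in Theorem 1 a step need only flip a constant number of bits. Attackers who can write are outside the model.

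**Overhead.** The results are asymptotic. The constants and the polynomial $p$ are large, and we report no implementation. Optimality is claimed only for storage, in the range of (1).

## VI. Conclusion

A server with private atomic steps can keep and process secrets in fully readable memory, however much faster the reader is. For storage, in the range covered by both bounds, a speed disadvantage $\rho$ costs a heap of $\Theta(r+\rho(m+\kappa))$ bits. Whether the factor $m^\gamma$ can be removed for computation remains open.

## Appendix A

This appendix proves Theorem 1. We first replace the fast attacker, who reads cells, by a slow *observer*, who reads region values.

Both constructions consist of *operations*. An operation announces a set of regions and then hops each of them once, with hidden increments. The *logical process*, meaning the announcements and the region values, is independent of the coins used inside the hops. A region is *initialized* by clearing it and writing its value into one uniform cell.

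The observer sees the announcements. It may *probe* the value of a region at any time, including between the announcement and the execution of an operation.

**Lemma 1.** *For every attacker there is an observer that generates the attacker's view, with the correct joint law with the logical process, and has the following properties.*

*(a) Each hop is independently declared a slip with probability $1/K$. During an operation, the observer probes only the slipping regions, just before and just after execution.*

*(b) Fix a set $\mathcal R$ of regions and time intervals $I\subseteq I'$. Suppose that, throughout $I$, the latest hop or initialization of each region of $\mathcal R$ lies in $I'$. Suppose that $I$ contains at most $u$ hops on $\mathcal R$, and that $I'$ contains at most $A$ attacker reads. If*
$$u/K+2A/L\le\lambda/8,$$
*then fewer than $\lambda$ regions of $\mathcal R$ are probed during $I$, except with probability $e^{-\lambda/4}$.*

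The next lemma tracks what the observer knows. Let $F$ be a finite field and $V\subseteq F^M$ a subspace. Put $V_B=\{v\in V:v_B=0\}$. Write $U(\sigma,B,\zeta)$ for the uniform law on a nonempty set $\{z\in\sigma+V:z_B=\zeta\}$, which is a coset of $V_B$. We call $B$ the *exposed set*.

**Lemma 2.** *Let $z\sim U(\sigma,B,\zeta)$.*

*(a) Suppose that $i\notin B$ and $V$ projects onto $F^{B\cup\{i\}}$. Then $z_i$ is uniform. Given $z_i$, the law of $z$ is $U(\sigma,B\cup\{i\},(\zeta,z_i))$.*

*(b) Let a subspace $W\subseteq V$ and a vector $v_0$ be supported on $J$. Suppose that $W$ projects onto $F^{J\cap B}$. Adding an independent uniform element of $v_0+W$ to $z$ gives the law $U(\sigma+v_0,B\setminus J,\zeta_{B\setminus J})$.*

### A. Proof of Lemma 1

*Proof.* At each initialization, give the region an infinite list $a_1,a_2,\dots$ of independent uniform cells. Let its flips consume the list in order. An initial value $1$ consumes $a_1$, and an initial value $0$ consumes nothing.

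If the current value is $y$, the number of consumed entries is $2Q+y$ for an integer $Q$. With $\mathbf e_a$ denoting a unit vector, the region equals
$$\Big(\bigoplus_{i\le2Q}\mathbf e_{a_i}\Big)\oplus y\,\mathbf e_{a_{2Q+1}}.\tag{4}$$
Given the list and $Q$, only the cell $a_{2Q+1}$ depends on $y$. We call it the *carrier*.

A hop with increment $b$ increases $Q$ by $G=R+yb$. Thus $G$ is uniform on $\{1,\dots,K\}$ if $yb=0$, and on $\{2,\dots,K+1\}$ if $yb=1$. As in [19], we separate the common part of the two laws:

- With probability $1-1/K$, draw $G$ uniformly from $\{2,\dots,K\}$.
- Otherwise declare a slip. Set $G=1$ if $yb=0$ and $G=K+1$ if $yb=1$.

The observer samples the lists, the slips and the non-slip values of $G$ by itself. At a slip it probes before and after, which gives it $yb$. It therefore always knows $Q$.

It runs the attacker and answers reads by (4). It needs $y$ only when the current carrier is read for the first time since the latest hop or initialization. It probes at that moment, and we call the read a *hit*. This simulation is exact and proves (a).

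For (b), condition on the following data:

- the logical process and the attacker's coins;
- the past slips and values of $G$;
- the entries $a_1,\dots,a_{2Q}$ of the current lists of $\mathcal R$, and all other lists;
- which past reads were hits.

These data determine the view so far. Since $G\ge1$, each hop selects a new list entry as the carrier. A carrier that has not been hit is therefore uniform on the cells not read since it was selected.

Call a read *early* if at most $L/2$ cells of its region have been read since that selection. An early read is a hit with conditional probability at most $2/L$. So the number $Y$ of slips and early hits on $\mathcal R$ in $I$ is a sum of indicators whose conditional means total at most $\lambda/8$. Hence $\mathbb Ee^Y\le e^{(e-1)\lambda/8}$, and
$$\Pr\{Y\ge\lambda/2\}\le e^{(e-1)\lambda/8-\lambda/2}\le e^{-\lambda/4}.$$
Every other hit follows more than $L/2$ reads made against the same carrier, all within $I'$. There are at most $2A/L\le\lambda/8$ such hits. □

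### B. Proof of Lemma 2

*Proof.* In (a), the hypothesis says that the $i$th coordinate maps $V_B$ onto $F$. Both claims follow.

In (b), the sum is uniform on a coset of $V_B+W$. Both summands lie in $V_{B\setminus J}$. Conversely, given $v\in V_{B\setminus J}$, choose $v'\in W$ that agrees with $v$ on $J\cap B$. Then $v-v'\in V_B$. Thus $V_B+W=V_{B\setminus J}$. The coordinates in $B\setminus J$ are unchanged, which identifies the coset. □

### C. Proof of Theorem 1

*Proof.* The heap size is $ML=O(\rho(m+\kappa+w))=O(r+\rho(m+\kappa))$.

**Private checks.** Let $|S|\le\delta M$. A check $J$ is *private* to $i\in S$ if $J\cap S=\{i\}$. By expansion, at least $2\cdot\frac34\Delta|S|-\Delta|S|=\Delta|S|/2$ right vertices receive exactly one edge from $S$. So at least half of the members of $S$ have a private check. Removing one such member and inducting shows that $V$ projects onto $\mathbb F_2^S$.

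**Few probes.** A *round* is one pass through the $M/2$ checks. Each attacker phase belongs to the round of the operation that follows it. A round hops every region and contains at most $u=\Delta M$ hops. Two consecutive rounds contain at most $M/g+1\le4w_0M/w$ attacker phases, hence at most $A=4w_0\rho M$ reads.

Our parameters give $u/K+2A/L\le\epsilon M/8$. By Lemma 1, more than $\epsilon M$ regions are probed in a given round with probability at most $e^{-\epsilon M/4}\le2^{-\kappa}/4$.

Stop the observer just before it would exceed this quota. The first $T$ cycles meet at most $2T$ rounds, so it stops with probability at most $T2^{-\kappa}$.

**The stopped transcript does not depend on $s$.** Let $\sigma+V$ be the coset of $s$. We maintain a pair $(B,\zeta)$, computable from the transcript, such that $z\sim U(\sigma,B,\zeta)$ given the transcript. Initially $B$ is empty. As long as $|B|\le\delta M$, the updates are as follows.

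- A probe in $B$ returns a known bit.
- A probe outside $B$ returns a uniform bit and adds its region to $B$, by Lemma 2(a).
- A check that meets $B$ in exactly one region removes that region from $B$. This is Lemma 2(b), with $W$ spanned by the check.
- At any other check, we give the uniform bit $\beta$ to the observer and update $\zeta$.

No answer has a law that depends on $s$.

It remains to bound $B$. Suppose that a round starts with exposed set $B_0$, where $|B_0|\le3\epsilon M$. Let $P$ be the set probed in the round, and let $S=B_0\cup P$. Throughout the round, $B\subseteq S$ and $|S|\le4\epsilon M=\delta M$.

A member of $S\setminus P$ with a private check is outside $B$ once that check has been applied, and it does not return during the round. The round therefore ends with
$$|B|\le|S|/2+|P|\le3\epsilon M.$$
By induction, the bound on $B$ holds until the observer stops.

The views for any two secrets can thus be coupled to agree unless the observer stops. Hence $D(T)\le T2^{-\kappa}$. □

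## Appendix B

This appendix proves Theorem 2. If $n\le r$, the attacker reads all of $X_1$ and $D(1)=1$. Hence $n>r$.

### A. The Bound in Terms of the Secret Size

*Proof.* The attack combines two successive scans, as in snapshot algorithms [20], with rehearsals of the server's accesses, an idea from [21]. Put
$$\Lambda=\lfloor r/(2w)\rfloor\ge4,\qquad\tau=\big\lceil n/\lfloor r/2\rfloor\big\rceil\le4n/r.$$
In each of $2\tau$ cycles, the attacker spends $\lfloor r/2\rfloor$ reads on a cyclic scan. It also simulates the coming step $\Lambda$ times on the current heap, with independent coins, and reads every cell that a simulation accesses. This is possible because the server has no hidden state.

Let $a_i$ be the last value read from cell $i$ in cycles $1,\dots,\tau$. Let $b_i$ be the first value read from it after cycle $\tau$. Define
$$E=\{i:a_i\ne b_i\},\qquad Z=\{i:a_i=b_i\ne X_\tau(i)\}.$$
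Every cell of $E$ was modified, so $|E|\le2\tau w$. The view and $Z$ determine $X_\tau$ outside $E$.

**The set $Z$ is small.** Consider the at most $\tau w$ pairs $(i,t)$ such that $t<\tau$ and step $t$ accesses cell $i$. After that step, call the pair *pending* until the attacker reads $i$ or a later step accesses $i$. Call it *missed* if the server comes first. For $i\in Z$, the last access to $i$ before step $\tau$ is missed.

Condition on the history at the start of a cycle in which a pair is pending. Let $\pi$ be the probability that the coming step accesses its cell. The pair is missed in this cycle with probability at most $\pi(1-\pi)^\Lambda$. It is ended by a read with probability at least
$$1-(1-\pi)^\Lambda\ge\Lambda\pi(1-\pi)^\Lambda .$$
Each pair ends at most once. Summing over pairs and cycles gives $\mathbb E|Z|\le\tau w/\Lambda$.

**Entropy.** A random subset of $\{1,\dots,n\}$ with mean size at most $\xi\le n$ has entropy at most $\xi\log_2(en/\xi)$. Since $n\le\tau r/2\le2\Lambda\tau w$,
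$$H(Z)\le\frac{\tau w}{\Lambda}\log_2(2e\Lambda^2)\le2\tau w .$$
A uniform secret $S$ is a function of $X_\tau$, so
$$H(S\mid\mathrm{View})\le H(Z)+2\tau w\le4\tau w\le16n/\rho.\tag{5}$$

If $\tau>2^\kappa/8$, then $n\ge r\tau/4>rm/32\ge\rho m/32$, as required.

Otherwise $D(2\tau)\le1/4$. We can then couple $S$ with a uniform $S'$ that is independent of the view, so that $\Pr\{S\ne S'\}\le1/4$. Fano's inequality gives
$$m=H(S'\mid\mathrm{View})\le H(S\mid\mathrm{View})+1+m/4 .$$
Together with (5) and $n/\rho>1$, this gives $3m/4\le17n/\rho$. Hence $n\ge\rho m/32$. □

### B. The Bound in Terms of the Security Parameter

*Proof.* We build a bounded unbiased estimator of an atomic snapshot by randomized telescoping [22].

Let $J$ be the least integer with $2^J\lfloor r/8\rfloor\ge n$. Then $J\ge1$ and $2^J\le32n/r$. Divide the heap into $2^J$ blocks of at most $r/8$ cells. These are the leaves, at level $0$, of a complete binary tree.

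Give each cell $i$ an independent height $\eta_i\in\{0,\dots,J\}$ with $\Pr\{\eta_i\ge j\}=2^{-j}$. The attacker visits one node per cycle, level by level, ending at the root in cycle $t^*=2^{J+1}-1$. At a node of level $j$, it reads the cells below that node whose height is at least $j$.

The expected number of reads in a cycle is at most $r/8$. The number exceeds $r$ with probability at most $e^{(e-1)r/8-r}\le2^{-r}$. For the moment, allow such overflows.

Fix the trajectory of the heap, which is independent of the heights. Let $x_i^j$ be the value of cell $i$ when its level-$j$ ancestor is visited. Then $(x_i^J)_i=X_{t^*}$. Write $[x]$ for the point mass at $x$. The attacker knows the signed measures
$$\nu_i=[x_i^0]+\sum_{j=1}^{\eta_i}2^j\big([x_i^j]-[x_i^{j-1}]\big).$$
They are independent and $\mathbb E\nu_i=[x_i^J]$. Hence $\nu=\bigotimes_i\nu_i$ satisfies $\mathbb E\nu=[X_{t^*}]$.

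The $\ell_1$ norm of $\nu_i$ is at most the product of $2^{j+2}$ over those $j$ with $x_i^j\ne x_i^{j-1}$. Levels $j-1$ and $j$ occupy $3\cdot2^{J-j}$ consecutive cycles. So at most $3w2^{J-j}$ cells contribute for a given $j$, and
$$\log_2\|\nu\|_1\le\sum_{j\ge1}3w2^{J-j}(j+2)=12w2^J.$$

Fix $s\ne s'$, and let $\Psi=\nu(\{x:\mathrm{Dec}_{t^*}(x)=s\})$. This function of the view has mean $1$ under $s$ and mean $0$ under $s'$. Also $|\Psi|\le2^{12w2^J}$. The two views are therefore at distance at least $2^{-12w2^J-1}$.

An admissible attacker gives up when an overflow would occur. That event depends only on the heights and has probability at most $2^{J+1}2^{-r}$. Since $\kappa\le r$,
$$2^{-12w2^J-1}\le D(t^*)+2^{J+1-r}\le2^{J+2-\kappa}.$$
Hence $\kappa\le12w2^J+J+3\le16w2^J\le512n/\rho$. □

## Appendix C

This appendix proves Theorem 3. The main new difficulty is that a store restarts from a state the attacker knows completely. We show that the warm-up restores the invariant of Lemma 2. The tool is a version of the axis-parallel low-degree test of [23], which we prove in the form needed.

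For $u:F^d\to F$ with $d\le d^*$, let $\mathrm{dist}(u)$ be its relative distance from $C$. Let $\eta_i$ be the fraction of lines in direction $i$ on which $u$ does not have degree less than $h$. Put $\theta=1/(16h)$ and $\varphi(u)=\min\{\mathrm{dist}(u),\theta\}$.

**Lemma 3.** $\varphi(u)\le(1-h/q)^{-d}\sum_i\eta_i\le2\sum_i\eta_i$.

**Lemma 4.** *Let $P\subseteq F^d$ with $|P|\le M/q^3$. Let $V'\subseteq V$ be the span of all possible warm-up vectors on the lines that avoid $P$. Then $V_B\subseteq V'$ for some set $B$ with $|B|\le M/q$.*

### A. Proof of Lemma 3

*Proof.* The case $d=0$ is trivial. Let $u_c$ be the slice of $u$ with last coordinate $c$, and let $\bar\varphi$ be the average of $\varphi(u_c)$. By induction, it suffices to prove
$$\varphi(u)\le\eta_d+\bar\varphi/(1-h/q).\tag{6}$$
We may assume that the right side is less than $\theta$. Then more than $h$ slices have distance less than $\theta$. Choose $h$ of them, and interpolate their nearest codewords to obtain $f\in C$.

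Call a line in direction $d$ *wrong* if $u$ has degree less than $h$ on it but is not equal to $f$ on it. A wrong line disagrees with $f$ in some chosen slice. So the fraction $\psi$ of wrong lines is at most $h\theta=1/16$. Every slice $u_c$ is therefore within $\eta_d+\psi\le1/8$ of $f_c$, and $f_c$ is its nearest codeword.

Let $\psi_c\le\psi$ be the fraction of lines that are wrong and disagree with $f$ in slice $c$. Then $\mathrm{dist}(u_c)\ge\psi_c$. A wrong line agrees with $f$ at fewer than $h$ points, so the average of $\psi_c$ is at least $(1-h/q)\psi$. Concavity of $x\mapsto\min\{x,\theta\}$ on $[0,\psi]$ gives
$$\bar\varphi\ge(1-h/q)\min\{\psi,\theta\}.$$
Finally, $\mathrm{dist}(u)\le\eta_d+\psi$. Thus $\varphi(u)\le\eta_d+\min\{\psi,\theta\}$, which proves (6). □

### B. Proof of Lemma 4

*Proof.* Any $u\in V'^\perp$ has degree less than $h$ on every axis-parallel line avoiding $P$. Thus $\eta_i\le|P|/q^{d-1}\le q^{-2}$. Lemma 3 gives $\varphi(u)\le2d/q^2<\theta$, so $\mathrm{dist}(u)\le2d/q^2\le1/(2q)$.

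Write $u=f(u)+e(u)$, where $f(u)$ is the nearest codeword. The vector $e(\alpha u+u')-\alpha e(u)-e(u')$ is a codeword of relative weight at most $3/(2q)$, so it is zero. Hence the vectors $e(u)$ form a linear space.

Let $B$ be the union of their supports. A uniform element of this space is nonzero at each point of $B$ with probability at least $1/2$. Therefore $|B|\le M/q$.

Every $v\in V_B$ is orthogonal to both $f(u)$ and $e(u)$, for every $u\in V'^\perp$. So $v\in V'$. □

### C. Proof of Theorem 3

*Proof.* **Correctness and resources.** Between two openings, a level-$d$ store receives at most $2h^{d-4}$ registers. Each uses at most four slots, so $h^d$ slots suffice. Correctness then follows from the description of a transfer.

There are at most $2\kappa$ stores, and a cycle contains at most $2\kappa+10\le4\kappa$ operations. Each operation has at most $q^2$ hops. Including accesses to the work area and the public slot table, $w=\mathrm{poly}(\kappa)$.

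By (2) and $h^{d^*}<mh^5$, the heap size is
$$rq^{d^*}\mathrm{poly}(\kappa)\le r\,m^{1+\gamma}\mathrm{poly}(\kappa).$$

The contents of a store can be computed one coordinate at a time with $O(dq\cdot q^d)$ field operations. A transfer out of level $d$ therefore takes $rq^d\mathrm{poly}(\kappa)$ cycles. Since $N\ge m$, there are $O(Nh^{5-d})$ such transfers. Including the first warm-up,
$$T\le Nr\,\mathrm{poly}(\kappa)\sum_{d\le d^*}(q/h)^d\le Nr\,m^\gamma\mathrm{poly}(\kappa).$$

**The opened contents reveal only the outputs.** At an opening, unused slots hold zero and published slots hold outputs. Every other slot has been masked by its own uniform bit, drawn during the current transfer. These bits are independent of the inputs, of the store's previous contents and of all earlier openings. The sequence of opened contents can thus be sampled exactly from the published bits. It also determines all slot addresses.

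Now condition on the inputs and the masking bits. This fixes the arguments of every addition and the contents at every opening. It remains to simulate the view from the opened contents.

We use the observer of Lemma 1, and we also show it the curves and the whole symbol at each probe. When a store is opened, we give it all of $z$. By (4), it then knows every cell of that store, and hence everything written to the work area. The regions count as initialized when clearing is complete.

**Few probes.** For each store, the warm-up is one round, and the active phase is cut into rounds of $M$ cycles. Each complete round hops every region. Lemma 1(b) applies with $u=11q^2M$, $A=2rM$ and $\lambda=M/q^3$, because
$$u/K+2A/L=15M/q^4\le\lambda/8 .$$
Since $d\ge4$, more than $M/q^3$ symbols are probed in a round with probability at most $e^{-q/4}\le8^{-\kappa}$. We stop the observer just before this would happen.

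**Warm-up.** No data enter a warm-up, so the simulator runs it honestly. Let $P$ be the set of symbols probed during it. The answers depend only on the vectors added on lines that meet $P$. Reveal those vectors. The remaining vectors are still independent and uniform, so $z$ is uniform on a known coset of $V'$ inside $V$.

Now reveal $\zeta=z_B$ for the set $B$ of Lemma 4. Since $V_B\subseteq V'\subseteq V$, the conditional law of $z$ is $U(0,B,\zeta)$.

**Active phase.** We maintain that, given the transcript, the stores are independent and each active store has law $U(\sigma,B,\zeta)$. Here $\sigma+V$ represents its contents.

Call an addition *good* if, after the probes that precede its execution, at most $3q/4$ parameters $\lambda$ have $\Gamma(\lambda)\in B$. We stop at the first addition that is not good.

The homogeneous solutions of (3) form the dual of a Reed–Solomon code. This dual has dimension $3q/4$ and projects onto any $3q/4$ coordinates. Let $W\subseteq V$ be its image on $J=\Gamma(F)$. For a good addition, $W$ projects onto $F^{J\cap B}$. By Lemma 2(b), the addition removes $J$ from $B$ and preserves the invariant without revealing $b$.

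Each symbol $x$ lies on the curve of $\mathrm{Add}(x,0)$, so it is removed from $B$ in every complete active round. Thus $B$ contains only symbols from the set of Lemma 4 and symbols probed in the current or previous round. Before stopping,
$$|B|\le M/q+2M/q^3\le M/64 .$$
No nonzero word of $C=V^\perp$ is supported on so small a set. Hence Lemma 2(a) applies to every new probe, and its answer is uniform.

At an opening, the simulator knows the contents and samples $z$ from $U(\sigma,B,\zeta)$. The stopped transcript is therefore simulated exactly from the opened contents.

**Almost all additions are good.** The points $\Gamma(\lambda)$, $\lambda\ne0$, are uniform and $\kappa$-wise independent. They are independent of the set $B$ at the announcement. The probability that at least $q/4$ of them lie in that set is at most
$$\binom q\kappa64^{-\kappa}\Big/\binom{q/4}\kappa\le8^{-\kappa}.$$
The probability of at least $\kappa$ slips in the operation is at most $(q^2/K)^\kappa\le8^{-\kappa}$. The curve is constant with probability at most $8^{-\kappa}$, and otherwise it visits each point at most $\kappa$ times.

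Outside these three events, at most $1+q/4+\kappa^2\le3q/4$ parameters are mapped into $B$, so the addition is good.

A cycle contains at most $4\kappa$ additions and starts at most $2\kappa$ rounds. The probability of stopping within $T$ cycles is thus at most
$$T(12\kappa+2\kappa)\,8^{-\kappa}\le T2^{-\kappa},$$
and this bounds the simulation error. □
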